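# Spectral norm limits of entrywise robust covariance estimation

Claude

*Autonomous unpublished manuscript*

## Summary

Robust pilot estimators of a covariance matrix are usually assembled one entry at a time, each entry being computed from the two variables concerned. We ask how accurate any such estimator can be in the spectral norm. The minimax root mean squared error is found up to constants, for every sample size $n$ and dimension $p$, when one-dimensional projections have a bounded moment of order greater than two. With four moments the rate is $p/(n^{1/2}\log p)$, against $(p/n)^{1/2}$ for unrestricted estimators. With more than four, no entrywise method improves on the rate of the sample covariance matrix. With fewer, a polynomial improvement is possible. The lower bounds persist, up to a factor $k^{-2}$, for every estimator that is a sum of functions of $k$ variables at a time. They also show that, under four moments, no banded or tapered entrywise pilot attains the Gaussian rate for bandable matrices.

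*Some key words*: Bandable matrix; Heavy tail; Markov's polynomial inequality; Minimax lower bound; Pilot estimator.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent copies of a $p$-dimensional vector $X$ with mean zero and covariance matrix $\Sigma^*=(\sigma^*_{uv})$. Avella-Medina et al. (2018) reduced sparse covariance estimation under heavy tails to the construction of a pilot $\tilde\Sigma$ for which

$$\|\tilde\Sigma-\Sigma^*\|_{\max}\le C\{(\log p)/n\}^{1/2}\tag{1}$$

with high probability. Four moments suffice for this, and with $r\in(2,4)$ moments the exponent becomes $1-2/r$. Their rank-based, Huber and median of means pilots share a feature that (1) does not require: entry $(u,v)$ uses only the observations on variables $u$ and $v$. We call such estimators entrywise. The property survives thresholding, banding and tapering.

Inequality (1) bounds the spectral error of the pilot by $Cp\{(\log p)/n\}^{1/2}$, and one might expect this to be crude. The sample covariance matrix is entrywise, yet its error for Gaussian data is of order $(p/n)^{1/2}$ when $p\le n$. The rank-based correlation estimator does nearly as well for elliptical data with arbitrary tails (Wegkamp & Zhao, 2016; Han & Liu, 2017). Without ellipticity, the rate $(p/n)^{1/2}$ is available under bounded kurtosis, up to a logarithm (Minsker, 2018; Mendelson & Zhivotovskiy, 2020) and even exactly (Abdalla & Zhivotovskiy, 2022; Oliveira & Rico, 2024). Those estimators act on whole observation vectors. In the work closest to ours, Ke et al. (2019) use entrywise truncation for the maximum norm and a separate, spectral truncation for the spectral norm.

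We show that this division is unavoidable and determine its cost. The lower bound covers all measurable entrywise procedures, including those tuned from the two variables in arbitrary ways. We know of no earlier lower bound that separates this class from general estimators under moment conditions.

We take $p\ge2$ and write $X^{(u)}=(X_{1u},\ldots,X_{nu})$ for the $u$th column of the data. The spectral, Frobenius and elementwise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\max}$. For a random matrix, $\|A\|_{L_2}=(E\|A\|_2^2)^{1/2}$. The matrix ${\rm off}(A)$ is $A$ with its diagonal set to zero, so $\|{\rm off}(A)\|_2\le2\|A\|_2$. Estimators are symmetric matrices. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number of moments $r$.

## 2. The minimax risk of entrywise estimators

*Condition* 1. For a fixed $r>2$, the law of $X$ belongs to

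$$\mathcal P_r=\Big\{P:\ E(X)=0,\ \sup_{\|y\|_2=1}E(|y^{\rm T}X|^r)\le1\Big\}.$$

*Condition* 2. The estimator is entrywise, that is, $\hat\sigma_{uv}=K_{uv}(X^{(u)},X^{(v)})$ for measurable functions $K_{uv}$, which may depend on $n$, $p$ and $r$.

Condition 1 is stronger than a bound on the moments of the coordinates, so our lower bounds hold under such a bound too. Let $\mathcal R_{\rm ent}$ be the infimum of $\sup_{\mathcal P_r}\|\hat\Sigma-\Sigma^*\|_{L_2}$ over estimators satisfying Condition 2, and define

$$\rho=\rho(n,p)=\begin{cases}p^{1/2}(p/n)^{1-2/r},&2<r<4,\\[2pt] p/(n^{1/2}\log p),&r=4,\\[2pt] p\,n^{2/r-1},&r>4.\end{cases}$$

**Theorem 1.** *For all $n\ge1$ and $p\ge2$,*

$$c\min\{1,(p/n)^{1/2}+\rho\}\le\mathcal R_{\rm ent}\le C\min\{1,(p/n)^{1/2}+\rho\}.$$

Under four moments, the risk of an entrywise estimator can therefore tend to zero if and only if $n(\log p)^2/p^2\to\infty$. General estimators need only $n/p\to\infty$.

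The lower bound follows the coefficient of $xy$ in the influence function of an entry as the size of the observation $(x,y)$ grows. Small bias forces this coefficient to be near one for moderate observations. Resistance to a single outlying row forces it to be near zero for very large ones. Wherever it changes, skewness within the rows produces errors that are aligned across entries. We quantify this last effect by an inequality of Cramér–Rao type.

*Remark* 1. The least favourable laws are centrally symmetric and have $\Sigma^*\succeq cI_p$. Thus symmetry, good conditioning and equivalence of the $L_r$ and $L_2$ norms of projections do not remove the obstruction.

*Remark* 2. The lower bound also covers guarantees with polynomially small failure probability. Suppose that $t\le1$ and that an entrywise estimator has ${\rm pr}(\|\hat\Sigma-\Sigma^*\|_2>t)\le t^2/p^2$ throughout $\mathcal P_r$. Clipping its entries to $[-2,2]$ changes nothing when the error is at most $t$, and leaves an error of at most $3p$ otherwise. Hence $\mathcal R_{\rm ent}\le10^{1/2}t$. We make no claim for a fixed failure probability.

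For sparse matrices, an entrywise pilot recovers the Gaussian minimax rate. The next result shows that this fails for bandable matrices. For $\alpha>0$, let $\mathcal B_\alpha$ consist of the laws in $\mathcal P_4$ with $|\sigma^*_{uv}|\le|u-v|^{-\alpha-1}$ for $u\ne v$.

**Corollary 1.** *Let $n$ be sufficiently large and $p\ge(n\log^2n)^{1/(2\alpha+2)}$. For some $c_\alpha>0$, every entrywise estimator satisfies*

$$\sup_{\mathcal B_\alpha}\|\hat\Sigma-\Sigma^*\|_{L_2}\ge c_\alpha(n\log^2n)^{-\alpha/(2\alpha+2)}.$$

Banding a pilot that satisfies (1) gives the rate $\{(\log p)/n\}^{\alpha/(2\alpha+2)}$ of Bickel & Levina (2008). Cai et al. (2010) improved the exponent to $\alpha/(2\alpha+1)$ for light tails, and Ke et al. (2019) reached that exponent under bounded kurtosis by spectral truncation of blocks. For entrywise methods under four moments, with $p$ polynomial in $n$, the older exponent is the best possible.

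## 3. Estimators using more than two variables at a time

One might try to escape Theorem 1 by letting each entry consult other variables, for instance to recognize outlying rows.

*Condition* 3. The estimator has order $k$, that is,

$$\hat\Sigma=\sum_{S\subset\{1,\ldots,p\},\,|S|\le k}F_S(X^{(u)}:u\in S)$$

for measurable functions $F_S$ with values in the symmetric $p\times p$ matrices.

Each entry may now depend on all the data. Any average of multivariate estimators fitted to prespecified sets of $k$ variables has order $k$. Any polynomial of degree $d$ in the entries of an entrywise pilot has order $2d$. Let $\mathcal R_k$ be the minimax risk over $\mathcal P_r$ under Condition 3.

**Theorem 2.** *For all $n\ge1$, $p\ge2$ and $k\ge2$,*

$$\mathcal R_k\ge c\min\{1,(p/n)^{1/2}\}+ck^{-2}\min(1,\rho).$$

*If $r\ge4$, then also $\mathcal R_k\le C\{(p/n)^{1/2}+k^{-2}p\,n^{2/r-1}\}\log p$.*

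Every fixed order therefore has the rate of Theorem 1. When $r\ge4$ and $\rho\le1$, the two bounds agree for all $k$ within a factor $C(\log p)^2$. In particular, with four moments and $n\ge p^2$, order $p^{1/4}$ is necessary and sufficient for the rate $(p/n)^{1/2}$, up to logarithmic factors. We have not determined the dependence on growing $k$ when $r<4$ or $\rho>1$.

## 4. Estimators attaining the bounds

### 4·1. *A logarithmically weighted estimator*

For a weight function $h$, define the entrywise estimator $\hat\Sigma_h$ by

$$\hat\sigma^h_{uv}=\frac1n\sum_{i=1}^nX_{iu}X_{iv}\,\frac{h(|X_{iu}|)+h(|X_{iv}|)}2 .\tag{2}$$

The two weights are averaged, so each term is linear in one variable, as in the Gini correlation of Schechtman & Yitzhaki (1987). This lets Condition 1 control the bias. Under four moments, a further gain comes from letting the weight fall slowly.

**Proposition 1.** *Let $r=4$, $\tau=n^{1/4}p^{-1/8}$ and $T=n^{1/4}p^{-1/16}$. Let $h$ equal one on $[0,\tau]$, vanish on $[T,\infty)$, and be linear in $\log x$ on $[\tau,T]$. Under Condition 1,*

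$$\|\hat\Sigma_h-\Sigma^*\|_{L_2}\le Cp/(n^{1/2}\log p).$$

### 4·2. *The sample covariance matrix*

For $r>4$ the upper bound is a consequence of a theorem of Tikhomirov (2018). What Theorem 1 adds is that entrywise robustification cannot improve it.

**Proposition 2.** *Let $r>4$ and $n\ge2p$. Under Condition 1,*

$$\Big\|n^{-1}\sum_iX_iX_i^{\rm T}-\Sigma^*\Big\|_{L_2}\le C\{(p/n)^{1/2}+p\,n^{2/r-1}\}.$$

### 4·3. *An estimator with polynomial row weights*

Let $r\ge4$ and $\tau=n^{1/r}$. Obtain $Y_i$ by clipping each coordinate of $X_i$ to $[-\tau,\tau]$, and put $z_i=\|Y_i\|_2^2/(p\tau^2)\in[0,1]$. The Fejér polynomial $\Phi_l$, of degree $l-1$, is defined by $\Phi_l(\sin^2x)=\sin^2(lx)/(l\sin x)^2$. Set

$$\nu=\lceil r/2\rceil-1,\qquad l=\min\{1+\lfloor(k-2)/\nu\rfloor,\lceil p^{1/r}\rceil\},\qquad w=1-(1-\Phi_l)^\nu.$$

**Proposition 3.** *The estimator $\hat\Sigma_w=n^{-1}\sum_iw(z_i)Y_iY_i^{\rm T}$ has order $k$. If $p\le n$, then under Condition 1*

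$$\|\hat\Sigma_w-\Sigma^*\|_{L_2}\le C\{(p/n)^{1/2}+k^{-2}p\,n^{2/r-1}\}\log p.$$

## 5. Fewer than four moments

For $r<4$, the elementwise guarantee for the Huber pilot yields the spectral bound $Cp\{(\log p)/n\}^{1-2/r}$. Estimator (2) improves this by the power $p^{2/r-1/2}$.

**Proposition 4.** *Let $2<r<4$ and $h(x)=\mathbb 1\{x\le(n/p)^{1/r}\}$. Under Condition 1, $(E\|\hat\Sigma_h-\Sigma^*\|_{\rm F}^2)^{1/2}\le2\rho$.*

By Theorem 1, the best entrywise risk in this range is of the same order in the spectral and Frobenius norms.

These gains need not come at the expense of (1). Given an entrywise pilot $\tilde\Sigma$ and $b\ge3\{(\log p)/n\}^{1/2}$, define $\check\Sigma$ by moving each $\hat\sigma^h_{uv}$ to the nearest point of $[\tilde\sigma_{uv}-2b,\tilde\sigma_{uv}+2b]$. This estimator is again entrywise.

**Proposition 5.** *Let $2<r\le4$, take $h$ from Proposition 1 or 4, and let $\mathcal E$ be the event $\|\tilde\Sigma-\Sigma^*\|_{\max}\le b$. Under Condition 1, $\|\check\Sigma-\Sigma^*\|_{\max}\le3b$ on $\mathcal E$, and $\|(\check\Sigma-\Sigma^*)\mathbb 1(\mathcal E)\|_{L_2}\le C\rho$.*

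## Supplementary material

### S1. *The least favourable laws*

**Lemma 1.** *Let $2\le p\le n$ and $0<\eta\le1$. There are laws $P_t\in\mathcal P_r$ $(0\le t\le1)$ with $\Sigma^*\succeq cI_p$ and*

$$0\le\sigma^*_{uv}\le\eta p^{-1}(1+p^{-1/2}\log_2n)\quad(u\ne v)$$

*such that every entrywise estimator satisfies*

$$e:=\sup_t\|{\rm off}(\hat\Sigma-\Sigma^*)\|_{L_2}\ge c\min(\eta,\rho).$$

*Proof. Step* 1: *components.* For $j\ge0$ let $a_j=2^j$ and

$$d_j=(\delta_{a_j}-\delta_{-a_j})/(2a_j),$$

where $\delta_a$ is the point mass at $a$. The signed measure $d_j$ has total mass zero and first moment one. Let $\lambda_j$ be uniform on $\{\pm a_j,\pm a_{j+1}\}$. For $|\theta|\le1$ put

$$\mu^\pm_{j,\theta}=\lambda_j\pm\frac{a_j}8\{(d_j-d_{j+1})+\theta(d_j+d_{j+1})\}.$$

These are probability measures with all four masses at least $1/8$ and with means $\pm a_j\theta/4$. Let $Q_{j,\theta}$ be the equal mixture of $(\mu^+_{j,\theta})^{\otimes p}$ and $(\mu^-_{j,\theta})^{\otimes p}$. Its bivariate margins are

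$$\lambda_j^{\otimes2}+\frac{a_j^2}{64}\{(d_j-d_{j+1})+\theta(d_j+d_{j+1})\}^{\otimes2}.\tag{S1}$$

Define $R_{j,\theta}$ in the same way from the two measures $(\delta_{a_j}+\delta_{-a_j})/2\pm\theta a_jd_j$. Its bivariate margins differ from those of $R_{j,0}$ by $\theta^2a_j^2d_j^{\otimes2}$.

Both $Q_{j,\theta}$ and $R_{j,\theta}$ are centrally symmetric. If $|\theta|\le p^{-1/2}$, each is a mixture of product measures whose coordinates are bounded by $2a_j$ and have mean at most $a_jp^{-1/2}$ in absolute value. Hoeffding's inequality then gives

$$E(|y^{\rm T}X|^r)\le Ca_j^r\qquad(\|y\|_2=1).\tag{S2}$$

*Step* 2: *the mixture.* Put

$$j_0=\lfloor r^{-1}\log_2(n/p)\rfloor,\qquad j_1=\lfloor r^{-1}\log_2n\rfloor,\qquad\Lambda=\sum_{j_0\le j<j_1}a_j^{r/2-2},$$

with empty sums equal to zero. For a small constant $\gamma\in(0,1)$, set

$$\theta=p^{-1/2},\qquad\beta=\gamma\min(a_{j_0}^{2-r},\eta\theta),\qquad\Delta=\beta\theta/16,\qquad\vartheta=(\Delta/\gamma)^{1/2}\le\theta/4.$$

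Let $\pi_j=\beta a_j^{-2}$ for $0\le j<j_0$, and $\pi_j=\gamma a_j^{-r/2-2}/\Lambda$ for $j_0\le j<j_1$. Define

$$P_0=\gamma R_{0,0}+\sum_{j<j_0}\pi_jQ_{j,\theta}+P_*,\qquad P_1=\gamma R_{0,\vartheta}+\sum_{j<j_0}\pi_jQ_{j,-\theta}+P_*,$$

$$P_*=\sum_{j_0\le j<j_1}\pi_jQ_{j,0}+\frac\gamma nR_{j_1,0}+\pi_*\delta_0,$$

where $\pi_*$ makes the total mass one. Let $P_t=(1-t)P_0+tP_1$.

We have $\gamma+\sum_{j<j_1}\pi_ja_j^r+\gamma a_{j_1}^r/n\le C\gamma$. Since $a_j\ge1$, this and (S2) allow us to fix $\gamma$, depending only on $r$, so that $\pi_*\ge0$ and $P_t\in\mathcal P_r$. The components $R_{0,0}$ and $R_{0,\vartheta}$ ensure that $\Sigma^*\succeq\gamma I_p/2$. Every off-diagonal covariance under $P_t$ equals $\sigma(t)=(t+j_0\theta)\Delta$, which satisfies the stated bound.

Let $B_t$ be the bivariate margin of $P_t$. By (S1), replacing $\pi_jQ_{j,\theta}$ with $\pi_jQ_{j,-\theta}$ changes this margin by $\Delta(d_{j+1}^{\otimes2}-d_j^{\otimes2})$. Replacing $\gamma R_{0,0}$ with $\gamma R_{0,\vartheta}$ changes it by $\Delta d_0^{\otimes2}$. The changes telescope to

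$$B_1-B_0=\Delta\,d_{j_0}^{\otimes2}.\tag{S3}$$

Summing the geometric series shows that $\Lambda$ is at most $C(n/p)^{1/2-2/r}$, $C\log p$ or $Cn^{1/2-2/r}$ according as $r<4$, $r=4$ or $r>4$. In all three cases $\rho\le C\min\{p^{1/2}(p/n)^{1-2/r},\,pn^{2/r-1}\}$. Therefore

$$p\Delta\ge c\min(\eta,\rho),\qquad n^{1/2}\Lambda/p\le C/\rho,\qquad n/(pa_{j_1}^2)\le C/\rho.\tag{S4}$$

*Step* 3: *bias.* The laws $P_t$ are exchangeable and finitely supported. By convexity, averaging the estimator over permutations of the variables and of the observations does not increase $e$. We may thus assume that $\hat\sigma_{uv}=K(X^{(u)},X^{(v)})$ for all $u\ne v$, where $K$ is symmetric in its two arguments and invariant under permutations of the observations.

Write $A={\rm off}(\hat\Sigma-\Sigma^*)$, let $1_p$ be the vector of ones, and let $m(t)=\int K\,{\rm d}B_t^{\otimes n}$. Since $E(1_p^{\rm T}A1_p)=p(p-1)\{m(t)-\sigma(t)\}$, we have $|m(t)-\sigma(t)|\le2e/p$. The function $m$ is a polynomial, so the mean value theorem gives a $t$ with $|m'(t)-\Delta|\le4e/p$. Fix this $t$ for the rest of the proof.

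Let $f(x,y)$ be $n$ times the expectation of $K$ when the first observed pair is set to $(x,y)$ and the other $n-1$ pairs are drawn from $B_t$. The function $f$ is symmetric. For signed measures write $f(\mu,\mu')=\int f\,{\rm d}(\mu\otimes\mu')$, and set $\kappa_j=f(d_j,d_j)$. By (S3), $m'(t)=\Delta\kappa_{j_0}$. Hence

$$|1-\kappa_{j_0}|\le4e/(p\Delta).\tag{S5}$$

*Step* 4: *the intermediate scales.* Let the label $\zeta_i$ record the product measure in the mixture $P_t$ from which $X_i$ was drawn. If $\zeta$ labels $(\mu^\pm_{j,0})^{\otimes p}$ with $j_0\le j<j_1$, define

$$\xi(\zeta,x)=\pm\frac8{\pi_ja_j}\,\frac{(d_j+d_{j+1})(\{x\})}{\mu^\pm_{j,0}(\{x\})}.$$

Set $\xi=0$ for all other labels. Then $\xi(\zeta_1,X_{11})$ has mean zero. At scale $j$ it is bounded by $32/(\pi_ja_j^2)$, so

$$E\{\xi(\zeta_1,X_{11})^2\}\le32^2\sum_{j_0\le j<j_1}(\pi_ja_j^4)^{-1}=32^2\Lambda^2/\gamma.$$

Let $W$ be the vector with coordinates $W_u=\sum_i\xi(\zeta_i,X_{iu})$. Then $E\|W\|_2^2\le Cpn\Lambda^2$. For $u\ne v$,

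$$\begin{aligned}E(W_uA_{uv})&=E\{\xi(\zeta_1,X_{1u})f(X_{1u},X_{1v})\}\\&=\sum_{j_0\le j<j_1}\frac4{a_j}f(d_j+d_{j+1},\,\mu^+_{j,0}-\mu^-_{j,0})\\&=\sum_{j_0\le j<j_1}f(d_j+d_{j+1},\,d_j-d_{j+1})=\kappa_{j_0}-\kappa_{j_1},\end{aligned}$$

where the last equality uses the symmetry of $f$. Thus $E(W^{\rm T}A1_p)=p(p-1)(\kappa_{j_0}-\kappa_{j_1})$. By the Cauchy–Schwarz inequality, its absolute value is at most $e\,(pE\|W\|_2^2)^{1/2}$. Hence

$$|\kappa_{j_0}-\kappa_{j_1}|\le Ce\,n^{1/2}\Lambda/p.\tag{S6}$$

*Step* 5: *the largest scale.* Let $\mathcal O$ be the set of observations drawn from the component $R_{j_1,0}$ of $P_*$. Its size is binomial with mean $\gamma$, so $E(|\mathcal O|^2)\le2$. Under this component the coordinates are independent and uniform on $\{\pm a_{j_1}\}$. Multiplying that uniform law by $x$ gives $a_{j_1}^2d_{j_1}$. Consequently

$$E\sum_{i\in\mathcal O}X_i^{\rm T}AX_i=\gamma\,p(p-1)\,a_{j_1}^4\kappa_{j_1}/n.$$

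The left-hand side is at most $pa_{j_1}^2E(|\mathcal O|\,\|A\|_2)\le2^{1/2}pa_{j_1}^2e$ in absolute value. Hence

$$|\kappa_{j_1}|\le Ce\,n/(pa_{j_1}^2).\tag{S7}$$

Adding (S5)–(S7) and using (S4) gives $1\le Ce/\min(\eta,\rho)$. $\square$

### S2. *Proofs of the theorems and the corollary*

*Proof of Theorem* 1. For $n\ge p$, Lemma 1 with $\eta=1$ shows that every entrywise estimator satisfies

$$\sup_{\mathcal P_r}\|{\rm off}(\hat\Sigma-\Sigma^*)\|_{L_2}\ge c\min(1,\rho).\tag{S8}$$

This extends to $n<p$, because an estimator may ignore observations and $\rho(p,p)\ge c$.

The class $\mathcal P_r$ contains all centred Gaussian laws with $\Sigma^*\preceq cI_p$. Over these laws every estimator has risk at least $c\min\{1,(p/n)^{1/2}\}$; see, for example, Ma et al. (2024, Proposition 13). Together with (S8), this proves the lower bound.

The upper bound follows from Propositions 1, 2 and 4, and from the fact that the zero estimator has risk at most one. $\square$

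*Proof of Corollary* 1. Let $p'=\lceil(n\log^2n)^{1/(2\alpha+2)}\rceil$. For large $n$ we have $2\le p'\le\min(n,p)$ and $\log_2n\le(p')^{1/2}$. Apply Lemma 1 to the first $p'$ variables with $\eta=(p')^{-\alpha}/2$, and set the other variables to zero. All off-diagonal covariances are at most $(p')^{-\alpha-1}$, so the laws belong to $\mathcal B_\alpha$. Since $\rho(n,p')\ge c_\alpha(p')^{-\alpha}$, the result follows. $\square$

*Proof of Theorem* 2. The upper bound is Proposition 3 when $p\le n$, and the zero estimator suffices otherwise. The first term of the lower bound is the Gaussian bound above.

For the second term we adapt the method of Nisan & Szegedy (1994), which combines averaging with Markov's polynomial inequality. That inequality states that a polynomial $g$ of degree $d$ satisfies $\|g'(0)\|\le2d^2\sup_{0\le t\le1}\|g(t)\|$. It holds for coefficients in any normed space, as one sees by applying linear functionals.

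Let $\hat\Sigma$ have order $k$ and maximal risk $e<\infty$. For $u\ne v$, let $\bar\sigma_{uv}$ be its $(u,v)$ entry computed after every column other than $u$ and $v$ has been replaced by zero. With a zero diagonal, this defines an entrywise estimator $\bar\Sigma$.

Fix a law in $\mathcal P_r$. Let $D$ be diagonal with independent Bernoulli entries of mean $t$, independent of the data, and put

$$A_D=\hat\Sigma(DX_1,\ldots,DX_n)-D\Sigma^*D.$$

For each value of $D$ the law of $DX$ lies in $\mathcal P_r$, so $\|A_D\|_{L_2}\le e$.

For $U\subset\{1,\ldots,p\}$, let $\Pi_U$ be the operation that retains the $U\times U^{\rm c}$ block of a matrix and sets the rest to zero. Define $G(t)=E_D\{\Pi_U(DA_DD)\}$, with the data held fixed. If $x$ and $y$ are unit vectors supported on $U$ and $U^{\rm c}$, then $\|Dx\|_2$ and $\|Dy\|_2$ are independent. Therefore

$$|x^{\rm T}G(t)y|\le E_D(\|Dx\|_2\|Dy\|_2\|A_D\|_2)\le t\,(E_D\|A_D\|_2^2)^{1/2}.$$

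Taking the supremum over $x$ and $y$ and then averaging over the data gives $\|G(t)\|_{L_2}\le te$.

By Condition 3, $G$ is a polynomial in $t$ of degree at most $k+2$. It is divisible by $t^2$, and the coefficient of $t^2$ is $\Pi_U(\bar\Sigma-\Sigma^*)$. Markov's inequality applied to $G(t)/t$ yields

$$\|\Pi_U(\bar\Sigma-\Sigma^*)\|_{L_2}\le2(k+1)^2e.$$

The average of $\Pi_U(A)$ over all $U$ is ${\rm off}(A)/4$. Hence $\|{\rm off}(\bar\Sigma-\Sigma^*)\|_{L_2}\le8(k+1)^2e$, and (S8) completes the proof. $\square$

### S3. *Proofs of the propositions*

In this section $X_u$ denotes the $u$th coordinate of a generic observation $X$. We use two bounds.

First, suppose that $|Z_u|\le|X_u|\mathbb 1(|X_u|>\tau)$ for every $u$. Then $|Z_u|\le\tau^{2-r}|X_u|^{r-1}$, so Hölder's inequality gives $E|Z_u\,y^{\rm T}X|\le\tau^{2-r}$ for every unit vector $y$. It follows that

$$\|E(XZ^{\rm T})\|_{\rm F}\le p^{1/2}\tau^{2-r},\qquad E(Z_u^2)\le\tau^{2-r}.\tag{S9}$$

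Second, let $M_1,\ldots,M_n$ be independent copies of a symmetric $p\times p$ matrix $M$ with $\|M\|_2\le B$ and $\|E(M^2)\|_2\le V$. By the main theorem of Tropp (2016),

$$\Big\|n^{-1}\sum_iM_i-E(M)\Big\|_{L_2}\le C\{(V\log p)/n\}^{1/2}+CB(\log p)/n.\tag{S10}$$

When $r\ge4$, the Cauchy–Schwarz inequality also gives $E\{\|X\|_2^2(y^{\rm T}X)^2\}\le p$ for every unit vector $y$.

Let $\phi(x)=xh(|x|)$ act coordinatewise. Then $\hat\Sigma_h$ is the symmetric part of $n^{-1}\sum_iX_i\phi(X_i)^{\rm T}$. In Propositions 1 and 4 it suffices to bound the error of this matrix.

*Proof of Proposition* 1. By (S9) with $Z=X-\phi(X)$, the bias has Frobenius norm at most $p^{3/4}n^{-1/2}$.

Put $a=(p^{-1}\sum_uX_u^4)^{1/4}$, so that $E(a^4)\le1$ and $\|X\|_2^2\le pa^2$. Write $\phi(X)=h(a)X+H$. As a function of $\log x$, the weight $h$ has Lipschitz constant $16/\log p$. With $t_u=|X_u|/a$, and $H=0$ when $a=0$, we obtain

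$$|H_u|\le\frac{16a\,t_u|\log t_u|}{\log p}\le\frac{16a(1+t_u^2)}{\log p}.$$

This is an estimate of the kind familiar from the map of Kalton & Peck (1979). Since $\sum_ut_u^4=p$, it gives $\|H\|_2^2\le Cpa^2/(\log p)^2$, and hence $E\|XH^{\rm T}\|_{\rm F}^2\le Cp^2/(\log p)^2$. The centred average of the matrices $X_iH_i^{\rm T}$ therefore contributes at most $Cp/(n^{1/2}\log p)$.

The remaining matrix $M=h(a)XX^{\rm T}$ vanishes when $a\ge T$. We may apply (S10) with $B=pT^2=p^{7/8}n^{1/2}$ and $V=p$. Its contribution is at most

$$Cn^{-1/2}\{(p\log p)^{1/2}+p^{7/8}\log p\}\le Cp/(n^{1/2}\log p).\qquad\square$$

*Proof of Proposition* 2. Add independent $N(0,I_p-\Sigma^*)$ vectors to the observations. By the conditional Jensen inequality, it suffices to treat $\Sigma^*=I_p$, with the $r$th moments of unit projections bounded by $C$.

Let $S=n^{-1}\sum_iX_iX_i^{\rm T}-I_p$. For such laws, with $r>4$ and $n\ge2p$, Tikhomirov (2018) proves that

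$$\|S\|_2\le C\Big\{n^{-1}\max_i\|X_i\|_2^2+(p/n)^{1-2/r}\log^4(n/p)+(p/n)^{1/2}\Big\}$$

with probability at least $1-1/p$. The middle term is at most $C(p/n)^{1/2}$. Moreover,

$$E\max_i\|X_i\|_2^4\le(nE\|X\|_2^r)^{4/r}\le Cp^2n^{4/r}.$$

Let $S'$ be an independent copy of $S$. For $p\ge300$, these bounds give ${\rm pr}(\|S-S'\|_2>t_0)\le1/72$ with $t_0=C\{(p/n)^{1/2}+\rho\}$.

The matrix $S-S'$ is a sum of independent, symmetrically distributed terms $N_i$. Under the probability bound just obtained, the Hoffmann-Jørgensen inequality (Ledoux & Talagrand, 1991, Proposition 6.8) gives

$$E\|S-S'\|_2^2\le C\big(t_0^2+E\max_i\|N_i\|_2^2\big)\le Ct_0^2.$$

Finally $\|S\|_{L_2}\le\|S-S'\|_{L_2}$. For $p<300$, the bound $E\|S\|_{\rm F}^2\le Cp^2/n$ suffices. $\square$

*Proof of Proposition* 3. Each $z_i$ is a sum of functions of single columns, and $w$ has degree $\nu(l-1)\le k-2$. Hence $\hat\Sigma_w$ has order $k$.

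On $[0,1]$ we have $0\le\Phi_l\le1$ and $z\Phi_l(z)\le l^{-2}$. Also,

$$1-\Phi_l(\sin^2x)=2l^{-2}\sum_{i,j=1}^l\sin^2\{(i-j)x\}\le l^2\sin^2x.$$

Put $s=\nu p/l^2$. Since $\nu\ge r/2-1$, it follows that

$$0\le w\le1,\qquad pz\,w(z)\le s,\qquad1-w(z)\le(l^2z)^{r/2-1}.$$

With $Z=X-Y$ and $w=w(z)$, the bias decomposes as

$$\Sigma^*-E(wYY^{\rm T})=E\{(1-w)XX^{\rm T}\}+E\{w(XZ^{\rm T}+ZX^{\rm T})\}-E(wZZ^{\rm T}).$$

For the first term, $E(z^{r/2})\le1/n$, so Hölder's inequality bounds its norm by $l^{r-2}n^{2/r-1}$. This is at most $Csn^{2/r-1}$, because $l^r\le2^rp$. By (S9), the second term has norm at most $2p^{1/2}n^{2/r-1}\le2(p/n)^{1/2}$. For the third, $Z$ has at most $pz$ nonzero coordinates, so for every unit vector $y$,

$$E\{w(y^{\rm T}Z)^2\}\le s\sum_uy_u^2E(Z_u^2)\le s\tau^{2-r}=sn^{2/r-1}.$$

The matrix $M=wYY^{\rm T}$ satisfies $\|M\|_2\le s\tau^2$ and

$$y^{\rm T}E(M^2)y\le2E\{\|X\|_2^2(y^{\rm T}X)^2\}+2s\tau^2E\{w(y^{\rm T}Z)^2\}\le2p+2s^2\tau^{4-r}.$$

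By (S10), the total error is at most $C\{(p/n)^{1/2}+sn^{2/r-1}\}\log p$. The choice of $l$ gives $s\le C(pk^{-2}+p^{1-2/r})$, and $(p/n)^{1-2/r}\le(p/n)^{1/2}$. This proves the claim. $\square$

*Proof of Proposition* 4. Put $\tau=(n/p)^{1/r}$. By (S9), the bias has Frobenius norm at most $p^{1/2}\tau^{2-r}=\rho$. By Hölder's inequality,

$$E\{X_u^2\phi(X_v)^2\}\le\tau^{4-r}E(X_u^2|X_v|^{r-2})\le\tau^{4-r}.$$

The variances of the entries therefore sum to at most $p^2\tau^{4-r}/n=\rho^2$. $\square$

*Proof of Proposition* 5. The maximum norm bound is immediate. On $\mathcal E$, the interval used for entry $(u,v)$ contains $[\sigma^*_{uv}-b,\sigma^*_{uv}+b]$, so that entry moves by at most $(|\hat\sigma^h_{uv}-\sigma^*_{uv}|-b)_+$. It suffices to show that the expected squares of these quantities sum to at most $C\rho^2$. For $r<4$ this follows from Proposition 4.

For $r=4$, the squared biases sum to at most $p^{3/2}/n$. A summand $\chi$ in (2) satisfies $E(\chi^2)\le1$ and $E(\chi^4)\le T^4=np^{-1/4}$. Split it according to whether $|\chi|$ exceeds $(n/\log p)^{1/2}$.

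The average of the large parts has variance at most $p^{-1/4}(\log p)/n$. By Bernstein's inequality, the centred average $N$ of the small parts satisfies

$${\rm pr}\big[|N|>x\{(\log p)/n\}^{1/2}\big]\le2p^{-x/2}\qquad(x\ge3).$$

Integrating gives $E\{(|N|-b)_+^2\}\le C/(np)$. The required sum is thus at most $C(p^{3/2}+p^{7/4}\log p+p)/n\le C\rho^2$. $\square$
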